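\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,bm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\def\A{\mathcal{A}}
\def\R{\mathbb{R}}
\def\senv{\mathcal{S}_{\rm env}}
\def\syx{\mathcal{S}_{Y|X}}
\def\ve{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\spec}{{\rm sp}}
\newcommand{\rmspan}{{\rm span}}

\title{Sufficient Dimension Reduction via Small Random Blocks for
Dependent Covariates and Generic Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random-partition screening reduces a large-$p$-small-$n$ regression to many
regressions on small blocks of covariates. Its guarantees assume that every
active covariate is visible in some block. In the worst case this requires
blocks as large as the number $s$ of active covariates. We show that, for
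broad classes of dependent designs and almost every coefficient matrix, the
required size depends only on the structural dimension $d$, simultaneously
for all measurable links. If the active covariates are any sub-Gaussian
vector plus independent logistic or Laplace noise, blocks of size $d+1$
suffice, and this is sharp. For any bounded vector plus independent normal
noise, size $2d+1$ suffices. The inactive covariates need only be independent
of this noise. For a fixed active model, forward selection of random blocks
then finds an envelope of bounded dimension from $O(\log p)$ observations. It
examines $O(p^{d+1})$ or $O(p^{2d+1})$ blocks, rather than order $p^s$
subsets. If all covariates carry such noise and $d$ is known, the central
subspace is estimated consistently whenever $\log p=o(n)$. No marginal
signal, linearity or coverage condition is imposed. Without a noise
component, we prove visibility in blocks of size $2d+2$ for positive
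densities with bounded conditional densities and uniformly exponential
conditional tails. The constants depend on the active model and are not
explicit.
\end{abstract}

\section{Introduction}\label{sec.1}

A regression with more covariates than observations is usually analyzed by
first reducing the covariates. Let $Y\in\R$ be a response and let
$X=(X_1,\ldots,X_p)^\top$. Sufficient dimension reduction (SDR) looks for a
few linear combinations of $X$ that retain all of its information about $Y$
(Li, 1991; Cook, 1994). In the sparse form of the problem, there are an
active set $\A$ of size $s$ and a matrix $B\in\R^{s\times d}$, $d\le s$, with
\begin{equation}\label{model}
P(Y\le y\mid X)=f_y(B^\top X_\A),\qquad y\in\R .
\end{equation}
We call $\{f_y\}$ the \emph{link}. It is required only to be measurable and
minimal: there is no nonzero direction in $\R^d$ along which all the $f_y$
are constant almost everywhere. If $X_\A$ has a positive density and $B$ has
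rank $d$, then $\rmspan(B)$ is the central subspace (CS) for the regression
of $Y$ on $X_\A$, and $d$ is the structural dimension. We pad $B$ with zeros
when convenient and denote the resulting subspace of $\R^p$ by $\syx$.

One approach to (\ref{model}) relies on symmetry of the design. Sparse sliced
inverse regression uses linearity and coverage conditions (Lin, Zhao and Liu,
2019), and the sharp theory for general links of Damian, Lee and Bruna (2025)
concerns normal covariates. Polynomial methods reach other designs
(Chandrasekaran {\it et al.}, 2024; Diakonikolas, Kane and Ma, 2026), but
they address prediction for structured classes of links.

Another approach first screens the covariates, to obtain a small
\emph{envelope subspace} $\senv\supseteq\syx$. Marginal screening (Fan and
Lv, 2008; Li, Zhong and Zhu, 2012) misses covariates that act only jointly
with others. To capture joint effects, Hung and Huang (2017) partition the
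covariates at random into blocks of size $r$, rank the blocks by distance
correlation, and integrate the results; see also Chernoff, Lo and Zheng
(2009). They note that a good value of $r$ is not known in advance. Their
theory assumes that every block meeting $\A$ is detectably dependent with
$Y$. When the inactive covariates are independent of the active ones, this is
again a marginal signal condition.

Later work weakens this condition but keeps an assumption of the same kind.
Tian and Feng (2023) assume that each signal is detectable within a subset of
a given size. Azadkia and Chatterjee (2021) assume that every insufficient
set is improved, by a fixed amount, by adding one covariate. For independent
and identically distributed covariates, Joshi, Misiakiewicz and Srebro (2024)
show that the sizes of the detectable subsets determine the exponent of $p$
in the cost of any statistical query algorithm. These sizes can equal $s$,
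even when $d=1$. It is therefore important to know when small blocks must
succeed.

This paper shows that the required block size is generically bounded by a
function of $d$ alone, for designs with very general dependence. Fix the law
of the active covariates, subject to the conditions on noise or on tails
given in Section~\ref{sec.2}. Outside a Lebesgue null set of matrices $B$, no
link can hide an active covariate from all blocks of size $d+1$, $2d+1$ or
$2d+2$, according to the class of designs. The link may be chosen after $B$,
and $s$ may be any fixed number. Under logistic noise, for example, pairs of
covariates suffice for single-index models.

The closest precedents we know of are generic faithfulness for parametric
graphical models (Meek, 1995) and the smoothed analysis of sparse Boolean
functions, under product laws (Kalai, Samorodnitsky and Teng, 2009) and under
Markov random fields (Chandrasekaran and Klivans, 2025). In the latter works
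the target is fixed before the design is perturbed. Here the link is chosen
last, and the design need not have any graphical structure.

\section{Method: Forward Selection of Random Blocks}\label{sec.2}

Let $G$ be the standard logistic distribution function. We measure the
information about $Y$ in a random vector $Z$ by
\begin{equation}\label{delta}
\delta(Z)=\int E\big\{P(Y\le y\mid Z)^2\big\}\,dG(y)\in[0,1].
\end{equation}
Apart from the weight $G$ and centering, this is the criterion of Azadkia and
Chatterjee (2021). We have $\delta(Z,Z')\ge\delta(Z)$, with equality exactly
when $Y$ and $Z'$ are independent given $Z$. For a power of two $H$, let
$[x]$ be the vector with entries $\lfloor HG(x_i)\rfloor$, so that each
coordinate is cut into $H$ slices. By martingale convergence,
$\delta([Z])\uparrow\delta(Z)$ as $H\to\infty$. Let $\widehat\delta$ be
(\ref{delta}) computed under the empirical law of $n$ independent
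observations.

Assume for simplicity that $r$ divides $p$. The procedure has three steps.
\begin{enumerate}\itemsep=0pt
\item Draw $N$ independent uniform partitions of $\{1,\ldots,p\}$ into blocks
of size $r$. Let $\mathcal W$ be the collection of all their blocks.
\item Put $T_0=\emptyset$. For $k=1,\ldots,m$, put $T_k=T_{k-1}\cup W$, where
$W\in\mathcal W$ maximizes $\widehat\delta([X_{T_{k-1}\cup W}])$. The
envelope $\senv$ is spanned by the coordinates in $\widehat\A=T_m$, and has
dimension at most $u=mr$.
\item Let $\widehat B$ maximize $\widehat\delta([\Gamma^\top X])$ over
$p\times d$ matrices $\Gamma$ with orthonormal columns in $\senv$.
\end{enumerate}
We first determine how large $r$ must be. All proofs are in the Appendix.

\subsection{The block size for covariates with independent noise}

Consider the following conditions.
\begin{itemize}\itemsep=0pt
\item[(C1)] $X_\A=U+\ve$, where $U$ has law $\mu$, the coordinates of $\ve$
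are independent with a common density $q$, and $\ve$ is independent of
$(U,X_{\A^c})$.
\item[(C2)] One of the following holds.
\begin{itemize}\itemsep=0pt
\item[(a)] $\log q$ is concave and Lipschitz on $\R$, and
$E\exp(c\|U\|)<\infty$ for all $c>0$. In this case put $r_0=d+1$.
\item[(b)] $q$ is the $N(0,\sigma^2)$ density and $U$ is bounded. In this
case put $r_0=2d+1$.
\end{itemize}
\end{itemize}
Case (a) includes any sub-Gaussian $U$ with logistic or Laplace noise of any
positive scale. The noise is part of the covariates that enter (\ref{model}),
and the procedure uses neither $\mu$ nor $q$. The dependence within
$(U,X_{\A^c})$ is unrestricted. The inactive covariates may be discrete,
heavy-tailed or collinear, and may be arbitrary functions of $U$.

\begin{thm}[block size]\label{thm.noise}
Assume (C1)--(C2). There is a Lebesgue null set
$\mathcal N\subset\R^{s\times d}$, depending only on $(\mu,q)$, with the
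following property. For every $B\notin\mathcal N$ and every link, there are
$\kappa>0$, $H_0<\infty$ and sets $W_j\subseteq\A$, with $j\in W_j$ and
$|W_j|\le r_0$, such that
\begin{equation}\label{gain}
\delta([X_{T\cup W_j}])-\delta([X_T])\ge\kappa
\end{equation}
for all $j\in\A$, all $T\subseteq\{1,\ldots,p\}\setminus\{j\}$ and all
$H\ge H_0$. The quantities $\kappa$, $H_0$ and $W_j$ depend only on
$(\mu,q,B)$ and the link.
\end{thm}

Taking $T=W_j\setminus\{j\}$ and letting $H\to\infty$ shows that $X_j$ and
$Y$ are dependent given at most $r_0-1$ other covariates. The theorem gives
more than this. No set $T$ that omits $j$, however large, can account for
what the single block $W_j$ says about $Y$.

\subsection{The block size without independent noise}

Visibility in small blocks does not require a noise component. It also holds
under the following condition, for which we put $r_0=2d+2$.
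\begin{itemize}
\item[(C3)] $X_\A$ has a positive density on $\R^s$, and there are $c>0$ and
$K\ge1$ with two properties. The conditional density of each $X_j$, $j\in\A$,
given $X_{\A\setminus\{j\}}$ is at most $K$. For each $S\subset\A$ of size
$d+1$ there is a matrix $A_S$ such that, almost surely,
\[
E\big\{\exp(c\|X_{\A\setminus S}-A_SX_S\|)\bigm|X_S\big\}\le K .
\]
\end{itemize}
This holds for every nondegenerate normal law. It also holds for independent
covariates with bounded positive densities and an exponential moment. It is
preserved by adding an independent bounded vector, and by multiplying the
density by any measurable function bounded away from zero and infinity. Thus
the density may be nonsmooth and may have interactions of every order.

\begin{thm}[visibility]\label{thm.general}
Assume (C3). There is a Lebesgue null set $\mathcal N\subset\R^{s\times d}$,
depending only on the law of $X_\A$, with the following property. For every
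$B\notin\mathcal N$, every link and every $j\in\A$, there is
$W_j\subseteq\A$, with $j\in W_j$ and $|W_j|\le 2d+2$, such that $Y$ and
$X_j$ are dependent given $X_T$ whenever
$W_j\setminus\{j\}\subseteq T\subseteq\A\setminus\{j\}$.

If in addition $X_{\A^c}$ is independent of $X_\A$, then (\ref{gain}) holds
with constants depending only on the law of $(Y,X_\A)$.
\end{thm}

Both proofs move $d+1$ covariates to infinity along the direction that leaves
the indices unchanged. This resembles identification at infinity in
econometrics (Chamberlain, 1986). In the limit, the regression on the block
becomes a convolution of the link. As in the Tauberian theorem of Wiener
(1932), a frequency of the link can then be lost only at a zero of a Fourier
transform. Losing it in every block confines it to a set of codimension
$d+1$, which a generic $d$-dimensional subspace avoids.

\subsection{Estimation of $\bm{\senv}$ and $\bm{\syx}$}

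\begin{thm}[sure screening property]\label{thm.screen}
Assume either (C1)--(C2), or (C3) with $X_{\A^c}$ independent of $X_\A$. Let
$B\notin\mathcal N$, and let the link be arbitrary. If $r\ge r_0$, $H\ge H_0$
and $m>2/\kappa$, then for all $n$ and $p$,
\[
P(\A\not\subseteq\widehat\A)\le s\exp\Big(-\frac{N}{p^{r-1}}\Big)
+4(pH)^u\exp\Big(-\frac{n\kappa^2}{72H^{2u}}\Big).
\]
\end{thm}

Fix the active model and the error probability. Then $m$ and $H$ can be
constants, $n=O(\log p)$ observations suffice, and Steps 1--2 evaluate
$\widehat\delta$ only $O(p^{r_0})$ times.

\begin{thm}[consistency]\label{thm.consistency}
Assume (C1)--(C2), and suppose that the decomposition $X_i=U_i+\ve_i$ extends
to all $i\le p$, with $\ve_1,\ldots,\ve_p$ independent, of density $q$, and
independent of $(U_1,\ldots,U_p)$. Fix $\mu$, $q$, $B\notin\mathcal N$, the
link and $r\ge r_0$, and let $d$ be known. The variables $U_i$, $i\notin\A$,
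are arbitrary and may change with $n$. If
\begin{equation}\label{tuning}
m\to\infty,\quad H\to\infty,\quad N/p^{r-1}\to\infty,\quad
uH^{2u}\log(pn)=o(n),
\end{equation}
then $\|P_{\widehat B}-P_B\|_F\to0$ in probability, where $P_B$ is the
orthogonal projection onto $\syx$.
\end{thm}

\subsection{Tuning parameters and uniformity}

Whenever $\log p=o(n)$, condition (\ref{tuning}) is met by letting $m$ and
$H$ grow slowly enough. This choice depends only on $(n,p,r)$, so $\kappa$
need not be known. To choose $r$, an upper bound on $d$ is enough.

Because $\mathcal N$ is the same for all links, the constants can be made
uniform over compact nonparametric classes. We state this for a binary
response with $P(Y=1\mid X)=f(B^\top X_\A)$.

\begin{thm}[uniformity]\label{thm.uniform}
Assume (C1), and fix $q$ and $s>r_0$. Let $\mathcal M$ be a weakly compact
family of laws $\mu$ satisfying (C2) with this $q$. Let $\mathcal F$ be a
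family of continuous functions $f:\R^d\to[0,1]$, compact under locally
uniform convergence, none of which is constant along a nonzero direction. Let
$\Pi$ be an absolutely continuous probability law on $\R^{s\times d}$, and
let $\alpha>0$. Then there are $\kappa>0$ and $H_0$ such that, for every
$\mu\in\mathcal M$, there is a set of matrices $B$ of $\Pi$-probability at
least $1-\alpha$ on which (\ref{gain}) holds for all $f\in\mathcal F$, with
suitable blocks $W_j$ of size $r_0$.
\end{thm}

For example, $\mathcal M$ may consist of all laws on $[-1,1]^s$, and $\Pi$
may describe a small random perturbation of any given matrix. One constant
$C$ then makes $n\ge C\log p$ sufficient for all these designs and links,
except with probability $\alpha$ over $B$.

\section{Characteristics of the Block Size}\label{sec.3}

The following examples use the standard fact that a periodic signal vanishes
when its phase is uniformly random.

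\begin{prop}\label{prop.sharp}
Let $s>d$ and $X_i=U_i+\ve_i$ for all $i$, where all the summands are
independent and the $\ve_i$ have a density $q$ as in (C2). In each case below
there is a binary $Y$ that satisfies (\ref{model}), has
$1/4\le P(Y=1\mid X)\le3/4$, and is independent of $X_W$ unless
$W\supseteq I$.
\begin{enumerate}\itemsep=0pt
\item[(i)] The $U_i$ are uniform on $[-\pi,\pi]$, and $I\subset\A$ indexes
$d$ linearly independent rows of $B$.
\item[(ii)] The $U_i$ are uniform on $[-\pi,\pi]$, $B=(1,\ldots,1)^\top$ and
$I=\A$.
\item[(iii)] The $U_i$ follow a certain law with $E\exp(|U_i|^\gamma)<\infty$
for all $0<\gamma<1$, $B$ is any matrix of rank $d$ with nonzero rows, and
$I=\A$.
\end{enumerate}
\end{prop}

\begin{enumerate}
\item[(A1)] \emph{The size $d+1$ is sharp.} In (i), a block that contains
$j\in\A\setminus I$ and is dependent with $Y$ has at least $d+1$ members. So
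Theorem~\ref{thm.noise} fails with $r_0=d$, for almost every $B$.

\item[(A2)] \emph{The cost is nearly optimal under (C2)(a).} Suppose the
covariates are independent and identically distributed, $P(Y=1\mid X)$ lies
in $[1/4,3/4]$, and $Y$ is independent of every set of fewer than $k$
covariates. By Joshi, Misiakiewicz and Srebro (2024, Theorem 5.1), finding
$\A$ then takes at least a constant times $p^k$ statistical queries of
constant tolerance. By (i), this gives $p^d$ for almost every $B$.

\item[(A3)] \emph{The exceptional set is necessary.} Example (ii) satisfies
(C1)--(C3), yet needs blocks of size $s$.

\item[(A4)] \emph{Some conditions on the design are necessary.} By (iii),
stretched exponential moments cannot replace exponential moments in (C2)(a)
or (C3). Nor can the noise simply be deleted from (C1). For independent
random signs, $x\mapsto B^\top x$ is injective for almost every $B$, so the
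parity of $s$ signs is a function of a single index.
\end{enumerate}

\section{Discussion}

For the designs considered here and almost every coefficient matrix, the
existence of small informative blocks follows from the SDR model and need not
be assumed. The structural dimension sets the exponent of $p$ in the cost of
screening, and the sparsity enters only the constants.

These constants may be very large, since the proofs find the signal in the
tails of the design. We give no rates for growing $s$ or for signals that
decay with $n$. Matrices with exact ties, or with exact zeros inside active
rows, form a null set and are not covered. We do not know whether $2d+1$ and
$2d+2$ can be lowered to $d+1$, or whether similar results hold for dependent
covariates with a density on a bounded set.

\appendix
\section{Proofs}

Write $b_j^\top$ for the rows of $B$, $B_S$ for the submatrix with rows in
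$S$, and $h_y=f_y(B^\top X_\A)$. The map $y\mapsto h_y$ is right-continuous
in $L^1$. We put into $\mathcal N$ all matrices with a vanishing $d\times d$
minor.

\subsection{Preliminaries}

For a bounded measurable $f$ on $\R^d$, let $\spec(f)$ be the support of its
distributional Fourier transform, normalized so that
$\spec(e^{\ii\omega^\top z})=\{\omega\}$. We use two standard facts.
\begin{itemize}\itemsep=0pt
\item[(F1)] $f$ is constant along $b$ almost everywhere if and only if
$\spec(f)\subseteq b^\perp$.
\item[(F2)] Let $\nu$ be a finite complex measure with all absolute moments,
and let $F(z)=\int f(z+v)\,\nu(dv)$. If $\omega\in\spec(f)$ and
$\int e^{\ii\omega^\top v}\nu(dv)\ne0$, then $\omega\in\spec(F)$.
\end{itemize}
For the ``if'' part of (F1), convolve $f$ with a Schwartz approximate
identity whose transform has compact support. The result has a transform of
finite order supported in $b^\perp$, which is annihilated by a power of
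$b^\top\omega$. It is therefore a bounded polynomial along $b$, hence
constant along $b$. Fact (F2) holds because the transform of $F$ is that of
$f$ times a smooth function that is nonzero near $\omega$. By (F1) and
minimality, for each $j\in\A$ there are $y$ and $\omega\in\spec(f_y)$ with
$b_j^\top\omega\ne0$.

Suppose $C\in\R^{(d+1)\times d}$ has first row $c_0^\top$ and its other rows
form an invertible matrix $C_1$. Put $w(C)=-C_1^{-\top}c_0$. For $w=w(C)$,
\begin{equation}\label{ray}
C^\top(\tau,\tau w+t)=C_1^\top t,\qquad \tau\in\R,\ t\in\R^d .
\end{equation}
The map $C\mapsto(w,C_1)$ is a diffeomorphism, so it preserves null sets in
both directions.

\begin{lem}\label{lem.miss}
Let $R\subseteq J$ be finite sets with $|R|>d$. For each $T\subset R$ of size
$d$, let $\Phi_T:\R^J\to\mathbb C$ be real-analytic and free of the variables
$\eta_T$. Let $\mathcal Z$ be the set of $\eta\in\R^J$ such that, for every
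such $T$,
\[
\Phi_T(\eta)=0\quad\text{and}\quad\Phi_T(0_R,\eta_{J\setminus R})\ne0 .
\]
Then $\rmspan(B_J)\cap\mathcal Z=\emptyset$ for almost every
$B_J\in\R^{J\times d}$.
\end{lem}

\begin{proof}
Let $\eta\in\mathcal Z$. As a function of the variables in $R$, each
$|\Phi_T|^2$ is analytic and not identically zero. Its zero at $\eta$ thus
has finite order. So some partial derivative $g_T$ of $|\Phi_T|^2$ satisfies
$g_T(\eta)=0$ and $\nabla_Rg_T(\eta)\ne0$. The coordinates of this gradient
in $T$ are zero.

Let $L\subseteq\R^R$ be the span of these gradients. If $\dim L\le d$, there
is a set $T$ of $d$ coordinates such that restriction to $T$ is injective on
$L$. This contradicts the properties of $\nabla_Rg_T(\eta)$. Hence $d+1$ of
the gradients are linearly independent. There are only countably many
$(d+1)$-tuples of partial derivatives, so $\mathcal Z$ is covered by
countably many smooth submanifolds of codimension $d+1$.

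Note that $0\notin\mathcal Z$. On $\{\omega\ne0\}$ the map
$(B_J,\omega)\mapsto B_J\omega$ is a submersion. The preimage of each of
these submanifolds thus has dimension $|J|d+d-(d+1)<|J|d$, and its projection
to $\R^{J\times d}$ is null.
\end{proof}

We will also apply the lemma when $\Phi_T$ depends in a Borel way on a
Euclidean parameter. The exceptional pairs of parameter and matrix form the
projection of a Borel set. This projection is Lebesgue measurable, and so is
null by Fubini's theorem. To obtain Borel dependence, we use that a sequence
of Borel maps into a compact metric space has a Borel choice of cluster
point. Indeed, embed the space in $[0,1]^{\mathbb N}$ and take the
lexicographically smallest cluster point.

\subsection{Proofs of Theorems \ref{thm.noise} and \ref{thm.uniform}}

Write $\ve_{-j}=\ve_{\A\setminus\{j\}}$. For measurable $f:\R^d\to[0,1]$,
define
\begin{equation}\label{margin}
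\lambda_j(\mu,B,f)=\sup_{W,\Psi}\Big(
\big|E\{f(B^\top X_\A)\Psi(X_W)\}\big|
-E\big|E\{\Psi(X_W)\mid U,\ve_{-j}\}\big|\Big).
\end{equation}
The supremum is over $W\subseteq\A$ with $j\in W$ and $|W|=r_0$, and over
complex functions $\Psi$ whose supremum norm and Lipschitz constant are at
most one.

\begin{lem}\label{lem.test}
Assume (C1)--(C2) and $s>r_0$. For almost every $B$, we have
$\lambda_j(\mu,B,f)>0$ for all $j\in\A$ and all $f$ that are not constant
along $b_j$.
\end{lem}

\begin{proof}
It is enough to treat one $j$.

\emph{Step 1: the conditional law in the tails.} Let $S\subset\A$ have size
$d+1$ and contain $j$. Put $\theta=(1,w(B_S))$. Then $B_S^\top\theta=0$, and
no coordinate of $\theta$ is zero. Given $X_S=x$, the law of $U$ is
\[
Q_x(da)\propto\prod_{i\in S}q(x_i-a_i)\,\mu(da).
\]
We claim that, for almost every $B_S$, there are $\tau_k\to\infty$ and a law
$Q$ with all exponential moments such that
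\begin{equation}\label{tail}
Q_{\tau_k\theta}\Rightarrow Q,\qquad
\|Q_{\tau_k\theta+x}-Q_{\tau_k\theta}\|\to0\quad\text{for every }x\in\R^S .
\end{equation}
Here $\|\cdot\|$ is the total variation norm.

In case (a), the slope of $\log q$ has finite limits at $\pm\infty$. Hence
$q(x-a)/q(x)\to\exp(\alpha_\pm a)$ as $x\to\pm\infty$, for constants
$\alpha_\pm$. The ratio is at most $\exp(L|a|)$, where $L$ is the Lipschitz
constant. By dominated convergence, $Q_{\tau\theta+x}$ converges in total
variation to
\begin{equation}\label{tilt}
Q(da)\propto\exp\Big(\sum_{i\in S}\alpha_{{\rm sign}(\theta_i)}a_i\Big)\mu(da).
\end{equation}
For each $S$, only finitely many laws of this form exist.

In case (b), $Q_{\tau\theta}(da)$ is proportional to
$\exp\{(\tau\theta^\top a_S-\|a_S\|^2/2)/\sigma^2\}\mu(da)$. The maximum of
$\theta^\top a_S$ over the compact support of $U_S$ is a convex function of
$w$. At its points of differentiability, and so for almost every $w$, the
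maximizer is unique. Under $Q_{\tau\theta}$, the vector $U_S$ then converges
in probability to this maximizer. The density of $Q_{\tau\theta+x}$ relative
to $Q_{\tau\theta}$ is proportional to $\exp(x^\top a_S/\sigma^2)$, so it
tends to one in $L^1(Q_{\tau\theta})$. Let $Q$ be a cluster point of
$(Q_{k\theta})_{k\ge1}$, chosen as a Borel function of $w$. This proves
(\ref{tail}).

\emph{Step 2: choice of the block.} Write $E_Q$ for expectation when
$X_\A=U+\ve$ with $U\sim Q$ independent of $\ve$. Characteristic functions
under $E_Q$ are real-analytic, because $Q$ and $q$ have exponential moments.
We claim that, for almost every $B$ and every $\eta\in\rmspan(B)$, there are
$S$ as in Step 1 and $W\supseteq S$ of size $r_0$ such that
\begin{equation}\label{nonzero}
E_Q\exp(\ii\eta_{\A\setminus W}^\top X_{\A\setminus W})\ne0 .
\end{equation}

In case (a), take $J=R=\A\setminus\{j\}$. For $T\subset R$ of size $d$, put
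$W=S=T\cup\{j\}$. Let $\Phi_T$ be the product of the left side of
(\ref{nonzero}) over all sign patterns in (\ref{tilt}). It is free of $B$ and
of $\eta_T$, and $\Phi_T(0)=1$. Lemma~\ref{lem.miss} gives the claim.

In case (b), fix one $S$ and take $J=R=\A\setminus S$. For $T\subset R$ of
size $d$, put $W=S\cup T$ and let $\Phi_T$ be the left side of
(\ref{nonzero}). It depends on $B$ only through $B_S$. Apply
Lemma~\ref{lem.miss} to $B_J$, with $B_S$ as a parameter.

The null sets excluded so far do not involve $f$.

\emph{Step 3: the test function.} By (F1), choose $\omega\in\spec(f)$ with
$b_j^\top\omega\ne0$. Put $\eta=B\omega$ and take $S,W$ from Step 2. Set
\[
\chi=\exp(-\ii\eta_{W\setminus S}^\top X_{W\setminus S}),\qquad
F(z)=E_Q\big\{f(z+B_{\A\setminus S}^\top X_{\A\setminus S})\,\chi\big\}.
\]
By (\ref{nonzero}) and (F2), $\omega\in\spec(F)$. So $F$ is not constant
along $b_j$. Since $B_S$ has rank $d$, the function $F(B_S^\top x)$ has a
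nonzero distributional derivative in $x_j$. Hence there is a complex
$\varphi\in C_c^\infty(\R^S)$ with
\[
\int\varphi(x)\,dx_j\equiv0,\qquad\int\varphi(x)F(B_S^\top x)\,dx=1 .
\]
The density $\rho_S$ of $X_S$ is positive and Lipschitz. Therefore
\[
\Psi_k=\varphi(X_S-\tau_k\theta)\,\chi/\rho_S(X_S)
\]
is a bounded Lipschitz function of $X_W$. Put
$e_k=\int|\varphi(x)|\,\|Q_{\tau_k\theta+x}-Q_{\tau_k\theta}\|\,dx$. By
(\ref{tail}), $e_k\to0$.

Condition on $X_S=\tau_k\theta+x$ and use $B_S^\top\theta=0$. This gives
\[
E\{f(B^\top X_\A)\Psi_k\}=\int\varphi(x)\,E_{Q_{\tau_k\theta+x}}
\big\{f(B_S^\top x+B_{\A\setminus S}^\top X_{\A\setminus S})\chi\big\}\,dx .
\]
Replacing $Q_{\tau_k\theta+x}$ by $Q_{\tau_k\theta}$ changes this by at most
$e_k$. The function $z\mapsto\int\varphi(x)f(B_S^\top x+z)\,dx$ is bounded
and continuous. So, by weak convergence,
$E\{f(B^\top X_\A)\Psi_k\}\to1$.

Now let $g$ be any function of $(U,X_{\A\setminus\{j\}})$ with $|g|\le1$.
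Apply the same conditioning and replacement to $E(g\Psi_k)$. After the
replacement the inner expectation is free of $x_j$, so its integral against
$\varphi$ is zero. Hence $|E(g\Psi_k)|\le e_k$. Taking the supremum over $g$
gives $E|E(\Psi_k\mid U,\ve_{-j})|\le e_k$. For large $k$, a positive
multiple of $\Psi_k$ therefore makes (\ref{margin}) positive.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.noise}]
Fix $j\in\A$ and $T\not\ni j$. Then $X_T$ is a function of
$(U,\ve_{-j},X_{\A^c})$. By (C1), the conditional expectation of a function
of $X_\A$ given these variables equals its conditional expectation given
$(U,\ve_{-j})$.

If $s\le r_0$, take $W_j=\A$. The left side of (\ref{gain}) is at least
\[
\delta([X_\A])-\int\|E(h_y\mid U,\ve_{-j})\|_2^2\,dG(y).
\]
As $H\to\infty$, this tends to
$\int\|h_y-E(h_y\mid U,\ve_{-j})\|_2^2\,dG(y)$. The limit is positive by
minimality, positivity of $q$ and right-continuity in $y$.

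Now let $s>r_0$. Let $h=f(B^\top X_\A)$, and suppose that $(W,\Psi)$ gives a
value of at least $\lambda>0$ in (\ref{margin}). Put
\[
g=E(h\mid[X_T]),\quad g'=E(h\mid[X_{T\cup W}]),\quad
\Psi_H=E(\Psi\mid[X_W]).
\]
Since $0\le g\le1$, the first paragraph gives
$|E(g\Psi)|\le E|E(\Psi\mid U,\ve_{-j})|$. So
$|E\{(h-g)\Psi\}|\ge\lambda$. The cells that meet a given compact set shrink
uniformly as $H\to\infty$, and $\Psi$ is bounded and Lipschitz. Thus
$E|\Psi-\Psi_H|\le\lambda/2$ for all $H\ge H_0$. Here $H_0$ can be chosen
uniformly over $\Psi$ and over any tight family of laws $\mu$. For such $H$,
\begin{equation}\label{l2}
\|g'-g\|_2\ge|E\{(g'-g)\Psi_H\}|=|E\{(h-g)\Psi_H\}|\ge\lambda/2 .
\end{equation}

Choose $y_0$ such that $f_{y_0}$ is not constant along $b_j$. By
Lemma~\ref{lem.test} and right-continuity, one pair $(W,\Psi)$ and one
$\lambda>0$ serve all $f_y$ with $y$ in an interval $[y_0,y_1)$. Take
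$W_j=W$. The left side of (\ref{gain}) is the $G$-integral of
$\|g'-g\|_2^2$, so it is at least $\{G(y_1)-G(y_0)\}\lambda^2/4$. None of
these choices depends on $T$ or on the inactive covariates. Finally, take the
worst constants over $j\in\A$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.uniform}]
For fixed $(W,\Psi)$, each term in (\ref{margin}) is continuous in
$(\mu,B,f)$. Indeed, each is the modulus of a $\mu$-integral whose integrand
is bounded and jointly continuous in $(a,B,f)$. So $\lambda_j$ is lower
semicontinuous. By compactness of $\mathcal F$, so is
$\lambda^*(\mu,B)=\min_j\min_{f\in\mathcal F}\lambda_j(\mu,B,f)$, and the
minimum is attained. By Lemma~\ref{lem.test}, for every $\mu$ we have
$\lambda^*(\mu,B)>0$ for $\Pi$-almost every $B$.

The functions $\mu\mapsto\Pi\{B:\lambda^*(\mu,B)>1/k\}$ are lower
semicontinuous by Fatou's lemma, and they increase to one. By compactness of
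$\mathcal M$, one $k$ makes them exceed $1-\alpha$ on all of $\mathcal M$.
Since $\mathcal M$ is tight, (\ref{l2}) applies with $\lambda=1/k$ and a
common $H_0$. As $h_y=1-f(B^\top X_\A)$ for $0\le y<1$, we may take
$\kappa=\{G(1)-G(0)\}/(4k^2)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm.general}}

Under (C3), the conditional laws may oscillate forever along a ray, so
(\ref{tail}) is unavailable. The next lemma shows that logarithmic averaging
along almost every ray removes their dependence on the offset. It is in the
spirit of the shift invariance of tangent measure distributions (M\"orters
and Preiss, 1998). We write $\pi(\phi)=\int\phi\,d\pi$.

\begin{lem}\label{lem.average}
Let $x\mapsto\pi_x$ be a Borel map from $\R^{d+1}$ into a weakly compact
convex set $\mathcal K$ of probability laws on $\R^l$. For $w,t\in\R^d$, put
\[
\bar\pi_{k,w,t}=\frac1{k^2}\int_1^{\exp(k^2)}
\pi_{(\tau,\tau w+t)}\,\frac{d\tau}{\tau}.
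\]
There is a Borel map $w\mapsto\pi^w\in\mathcal K$ such that, for almost every
$w$ and along a subsequence depending on $w$,
\begin{equation}\label{avg}
\int\psi(t)\,\bar\pi_{k,w,t}(\phi)\,dt\to\pi^w(\phi)\int\psi(t)\,dt
\end{equation}
for all $\psi\in L^1(\R^d)$ and all $\phi\in C_0(\R^l)$.
\end{lem}

\begin{proof}
First let $\psi\in C_c^\infty$ have integral zero. Then
$|\widehat\psi(\zeta)|\le C\min(\|\zeta\|,\|\zeta\|^{-1})$, and so
\[
C_\psi=\sup_\zeta\int_0^\infty|\widehat\psi(\zeta/\tau)|^2\,
\frac{d\tau}{\tau}<\infty .
\]
Fix a ball of values of $w$. Let $a_\tau(w)$ equal
$\pi_{(\tau,\tau w)}(\phi)$ on a sufficiently larger ball and zero elsewhere.
Then $\sup_\tau\|a_\tau\|_2<\infty$. On the first ball, the left side of
(\ref{avg}) equals
\[
I_k(w)=\frac1{k^2}\int_1^{\exp(k^2)}\!\!\int\psi(t)\,a_\tau(w+t/\tau)\,dt\,
\frac{d\tau}{\tau}.
\]
The inner integral has Fourier transform
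$\widehat\psi(-\zeta/\tau)\widehat a_\tau(\zeta)$. Plancherel's theorem and
the Cauchy--Schwarz inequality in $d\tau/\tau$ give
\[
\|I_k\|_2^2\le\frac{C_\psi}{k^4}\int_1^{\exp(k^2)}\|a_\tau\|_2^2\,
\frac{d\tau}{\tau}=O(k^{-2}).
\]
These bounds are summable, so $I_k\to0$ almost everywhere. The left side of
(\ref{avg}) is at most $\|\psi\|_1\|\phi\|_\infty$ in modulus. Using
countable dense families, we conclude that for almost every $w$ it tends to
zero for all $\phi\in C_0$ and all $\psi\in L^1$ of integral zero.

Fix a probability density $\psi_0$. Let $\pi^w$ be a Borel choice of cluster
point of $\int\psi_0(t)\bar\pi_{k,w,t}\,dt\in\mathcal K$. Applying the
previous paragraph to $\psi-\psi_0\int\psi$ proves (\ref{avg}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.general}]
If $s\le2d+2$, then $W_j=\A$ works by minimality. Otherwise fix $j$ and a set
$S\subset\A\setminus\{j\}$ of size $d+1$. Put
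\[
J=\A\setminus S,\quad R=J\setminus\{j\},\quad V=X_J-A_SX_S,\quad
C=B_S+A_S^\top B_J .
\]
Then $B^\top X_\A=C^\top X_S+B_J^\top V$. Outside a null set we may use
$(w,C_1,B_J)$ as coordinates for $B$, where $w=w(C)$.

\emph{Step 1: a limiting design.} For each $T\subseteq R$, draw $X_j^T$ from
the conditional law of $X_j$ given $X_{S\cup T}$, using independent
randomization. Put $D_T=X_j-X_j^T$. Let $\pi_x$ be the conditional law of
$\Xi=(V,(D_T)_{T\subseteq R})$ given $X_S=x$. It depends on neither $B$ nor
the link.

By (C3), the density of an active covariate given any subset of the other
active covariates is at most $K$. Under $\pi_x$, therefore, $V$ has density
at most $K^s$ and each $D_T$ has density at most $K$. Also, $V_j-D_T$ has the
same law as $V_j$. So (C3) and H\"older's inequality bound an exponential
moment of $\|\Xi\|$ uniformly in $x$. The laws satisfying these bounds form a
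weakly compact convex set $\mathcal K$. After a change on a null set of $x$,
all $\pi_x$ lie in $\mathcal K$. Let $\pi^w$ be given by
Lemma~\ref{lem.average}, and discard the null set of $w$ where (\ref{avg})
fails.

For $T\subseteq R$ and $\eta\in\R^J$, define the real-analytic function
\[
\Theta_T(\eta)=E_{\pi^w}\big\{
\exp(\ii\eta_{R\setminus T}^\top V_{R\setminus T})\,
(1-e^{\ii\eta_jD_T})\big\}.
\]
Since $D_T$ has a density under $\pi^w$, we have $\Theta_T(0_R,\eta_j)\ne0$
whenever $\eta_j\ne0$. Apply Lemma~\ref{lem.miss} to
$\Phi_T=\prod_{T\subseteq T'\subseteq R}\Theta_{T'}$, $|T|=d$, with $(w,C_1)$
as a parameter. For almost every $B$, it shows that every
$\eta\in\rmspan(B_J)$ with $\eta_j\ne0$ admits a set $T^*\subset R$ of size
$d$ with
\begin{equation}\label{theta}
\Theta_T(\eta)\ne0\quad\text{whenever}\quad T^*\subseteq T\subseteq R .
\end{equation}

\emph{Step 2: conditional independence forces a zero.} Now let the link be
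given. Choose $y$ and $\omega\in\spec(f_y)$ with $b_j^\top\omega\ne0$. Put
$\eta=B_J\omega$, take $T^*$ from (\ref{theta}), and set
$W_j=S\cup T^*\cup\{j\}$.

Suppose that $Y$ and $X_j$ are independent given $X_{S\cup T}$, where
$T^*\subseteq T\subseteq R$. Then $(Y,X_{S\cup T},X_j)$ and
$(Y,X_{S\cup T},X_j^T)$ have the same law. Put
\[
\chi(\Xi)=e^{-\ii\eta_T^\top V_T}
\big\{e^{-\ii\eta_jV_j}-e^{-\ii\eta_j(V_j-D_T)}\big\}.
\]
It follows that $E\{1(Y\le y)\chi\mid X_S\}=0$. Because the randomization is
independent of $(Y,X)$, this gives $E(h_y\chi\mid X_S)=0$. The density of
$X_S$ is positive, so
\[
E_{\pi_x}\{f_y(C^\top x+B_J^\top V)\chi\}=0
\quad\text{for Lebesgue-almost every }x .
\]
Substitute $x=(\tau,\tau w+t)$, use (\ref{ray}), and average over $\tau$. For
every $\psi\in C_c(\R^d)$ and every $k$, we obtain
\begin{equation}\label{prelimit}
\int\psi(t)\,E_{\bar\pi_{k,w,t}}
\{f_y(C_1^\top t+B_J^\top V)\chi\}\,dt=0 .
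\end{equation}

We may pass to the limit along the subsequence in (\ref{avg}). By the
Stone--Weierstrass theorem and tightness of $\mathcal K$, that convergence
extends to bounded continuous functions of $(t,\Xi)$ with compact support in
$t$. Moreover, the $(t,V)$-marginals of all the measures involved, including
the limit, have densities at most $K^s$. So the bounded measurable factor
$f_y(C_1^\top t+B_J^\top v)$ can be replaced by a bounded continuous function
of $(t,v)$, with an arbitrarily small error that is uniform in $k$.

Since $\psi$ is arbitrary and $C_1$ is invertible, the limit of
(\ref{prelimit}) says that
\[
E_{\pi^w}\{f_y(z+B_J^\top V)\chi\}=0\quad\text{for almost every }z\in\R^d .
\]
By (F2), $E_{\pi^w}(e^{\ii\eta^\top V}\chi)=0$. This expectation is
$\Theta_T(\eta)$, which contradicts (\ref{theta}). The first assertion
follows.

\emph{Step 3: the gain.} If $X_{\A^c}$ is independent of $X_\A$, it is
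independent of $(Y,X_\A)$. The left side of (\ref{gain}) then depends on $T$
only through $T\cap\A$. For each of the finitely many sets
$T\subseteq\A\setminus\{j\}$, its limit as $H\to\infty$ is at least
$\delta(X_{T\cup W_j})-\delta(X_{(T\cup W_j)\setminus\{j\}})$. This is
positive by the first assertion.
\end{proof}

\subsection{Proofs of Theorems \ref{thm.screen} and \ref{thm.consistency}}

If $Z$ takes at most $M$ values, then
\[
\delta(Z)=\int\max_{0\le a(\cdot)\le1}
E\{2a(Z)1(Y\le y)-a(Z)^2\}\,dG(y).
\]
The same formula holds under the empirical law $P_n$. Hence
\begin{equation}\label{dev}
|\widehat\delta(Z)-\delta(Z)|\le
3M\max_z\sup_y|(P_n-P)(Z=z,\,Y\le y)| .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm.screen}]
A given set of at most $r$ indices lies in one block of a uniform partition
with probability at least $p^{-(r-1)}$. So, except with probability
$s\exp(-N/p^{r-1})$, every $W_j$ lies in a member of $\mathcal W$.

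The vectors $[X_T]$ with $|T|\le u$ have at most $2(pH)^u$ cells in total.
For a fixed cell, the supremum in (\ref{dev}) exceeds $t$ with probability at
most $2\exp(-2nt^2)$. This is the Dvoretzky--Kiefer--Wolfowitz inequality
(Massart, 1990), applied to the variable equal to $G(Y)$ on the cell and to
$2$ elsewhere. Take $t=\kappa/(12H^u)$. Except with the second probability in
the theorem,
$|\widehat\delta([X_T])-\delta([X_T])|\le\kappa/4$ for all $|T|\le u$.

We finish with the counting argument of Azadkia and Chatterjee (2021).
Suppose that both good events occur and that some $j\in\A$ is missing from
$T_m$. By (\ref{gain}) and monotonicity of $\delta$, each of the $m$ steps
raises $\widehat\delta$ by at least $\kappa/2$. This is impossible, since
$0\le\widehat\delta\le1$ and $m>2/\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.consistency}]
By Theorem~\ref{thm.screen} and (\ref{tuning}),
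$P(\A\subseteq\widehat\A)\to1$. From now on take $B$ to be an orthonormal
$p\times d$ basis of $\syx$.

Consider the events $\{[\Gamma^\top X]=z,\,Y\le y\}$, where $\Gamma$ has at
most $u$ nonzero rows. Each is defined by at most $2d$ half-spaces in $u$
coordinates and one half-line. On $n$ points, these events therefore pick out
at most $\mathbb S_n=p^u(n+1)^{2d(u+1)+1}$ subsets. The
Vapnik--Chervonenkis inequality states that
$E\sup|P_n-P|\le2\{\log(2\mathbb S_n)/n\}^{1/2}$ over such a class (Devroye
and Lugosi, 2001, Theorem 3.1). With (\ref{dev}) and (\ref{tuning}), this
shows that
$\widehat\delta([\Gamma^\top X])-\delta([\Gamma^\top X])=o_P(1)$ uniformly in
$\Gamma$. Put $\Delta(\Gamma)=\delta(X)-\delta(\Gamma^\top X)$. Since
$\widehat B$ is a maximizer,
\begin{equation}\label{excess}
\Delta(\widehat B)\le\delta(X)-\delta([B^\top X])+o_P(1)=o_P(1).
\end{equation}

It remains to bound the distance between subspaces by $\Delta$. Let
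$\ell\in\R^p$ have entries $(\log q)'(\ve_i)$. They are independent, centered
and of finite variance. For a compactly supported Lipschitz function $\psi$
of $x_\A$, put
\[
M_\psi=\nabla\psi(X_\A)+\psi(X_\A)\ell\in\R^p .
\]
Then $\|v^\top M_\psi\|_2\le C_\psi$ for all unit vectors $v$, with $C_\psi$
free of $p$. If $g$ is bounded and constant along $v$, then
\begin{equation}\label{parts}
E\{g(X)v^\top M_\psi\}
=E\int g(x)\,\partial_v\Big\{\psi(x_\A)\prod_{i\le p}q(x_i-U_i)\Big\}dx=0 .
\end{equation}
In particular, $\gamma_{y,\psi}=E(h_yM_\psi)$ lies in $\syx$.

These vectors span $\syx$. Indeed, let $\rho$ be the positive Lipschitz
density of $X_\A$. For $v\in\syx$ we have
$v^\top\gamma_{y,\psi}=\int h_y\,\partial_v(\psi\rho)\,dx_\A$, and $\psi\rho$
can be any test function. If all these integrals vanish, then every $h_y$ is
constant along $v$, and minimality gives $v=0$.

By right-continuity in $y$, there are thus $\psi_1,\ldots,\psi_d$ such that
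$\Lambda=\sum_k\int\gamma_{y,\psi_k}\gamma_{y,\psi_k}^\top\,dG(y)$ has range
$\syx$. Apart from zero padding, $\Lambda$ depends only on the active model.
For a unit vector $v$ with $\Gamma^\top v=0$, apply (\ref{parts}) to
$g=E(h_y\mid\Gamma^\top X)$. The Cauchy--Schwarz inequality gives
\[
v^\top\Lambda v\le\sum_kC_{\psi_k}^2\int
\|h_y-E(h_y\mid\Gamma^\top X)\|_2^2\,dG(y)
=\sum_kC_{\psi_k}^2\,\Delta(\Gamma).
\]
So $\|P_B(I-P_\Gamma)\|^2\le C\Delta(\Gamma)$ in operator norm, with $C$ free
of $p$. Both projections have rank $d$, hence
$\|P_\Gamma-P_B\|_F^2\le2dC\Delta(\Gamma)$. Now use (\ref{excess}).
\end{proof}

\subsection{Proof of Proposition \ref{prop.sharp}}

Let $\phi$ be the characteristic function of $U_i$. Suppose that
$\omega_1,\ldots,\omega_d\in\R^d$ are linearly independent and that
$\phi(b_i^\top\omega_k)=0$ for all $i\in I$ and all $k$. Put
\[
P(Y=1\mid X)=\frac12+\frac1{4d}\sum_{k=1}^d\cos(\omega_k^\top B^\top X_\A).
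\]
This link is minimal by (F1). Integrating out any one $X_i$ with $i\in I$
annihilates every cosine. So $Y$ is independent of $X_W$ unless
$W\supseteq I$.

In (i) and (ii), $\phi$ vanishes at the nonzero integers. In (i), solve
$B_I\omega_k=\bm 1+e_k$, where $e_k$ is the $k$th unit vector. In (ii), take
$\omega_1=1$.

For (iii) we use the construction of Ingham (1934). Let
\[
g(x)=\prod_{k\ge2}\frac{\sin(a_kx)}{a_kx},\qquad a_k=\frac1{k\log^2k}.
\]
Since $\sum a_k<\infty$, the function $g^2$ is the characteristic function of
a bounded variable. Counting the factors with $a_k|x|\ge e$ gives
$|g(x)|\le\exp(-c|x|/\log^2|x|)$ for large $|x|$. Let $U_i$ have density
proportional to $g^2$. It has the stated moments, and $\phi$ has compact
support by Fourier inversion. Choose linearly independent $\omega_k$ that are
orthogonal to no row of $B$, and multiply them by a large constant. \qed

\section*{References}
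\begin{description}\itemsep=0pt
\item Azadkia, M. and Chatterjee, S. (2021). A simple measure of conditional
dependence. \emph{The Annals of Statistics}, 49, 3070--3102.

\item Chamberlain, G. (1986). Asymptotic efficiency in semi-parametric models
with censoring. \emph{Journal of Econometrics}, 32, 189--218.

\item Chandrasekaran, G. and Klivans, A. (2025). Learning juntas under Markov
random fields. arXiv preprint.

\item Chandrasekaran, G., Klivans, A., Kontonis, V., Meka, R. and
Stavropoulos, K. (2024). Smoothed analysis for learning concepts with low
intrinsic dimension. \emph{Conference on Learning Theory}.

\item Chernoff, H., Lo, S. H. and Zheng, T. (2009). Discovering influential
variables: a method of partitions. \emph{The Annals of Applied Statistics},
3, 1335--1369.

\item Cook, R. D. (1994). On the interpretation of regression plots.
\emph{Journal of the American Statistical Association}, 89, 177--189.

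\item Damian, A., Lee, J. D. and Bruna, J. (2025). The generative leap: sharp
sample complexity for efficiently learning Gaussian multi-index models.
arXiv:2506.05500.

\item Devroye, L. and Lugosi, G. (2001). \emph{Combinatorial Methods in
Density Estimation}. Springer.

\item Diakonikolas, I., Kane, D. M. and Ma, M. (2026). Robust learning of
multi-index models under logconcave distributions via weak partial learners.
arXiv:2610.41961.

\item Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh
dimensional feature space. \emph{Journal of the Royal Statistical Society:
Series B}, 70, 849--911.

\item Hung, H. and Huang, S. Y. (2017). Sufficient dimension reduction via
random-partitions for large-$p$-small-$n$ problem. arXiv:1703.07246.

\item Ingham, A. E. (1934). A note on Fourier transforms. \emph{Journal of
the London Mathematical Society}, 9, 29--32.

\item Joshi, N., Misiakiewicz, T. and Srebro, N. (2024). On the complexity of
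learning sparse functions with statistical and gradient queries.
arXiv:2407.05622.

\item Kalai, A. T., Samorodnitsky, A. and Teng, S. H. (2009). Learning and
smoothed analysis. \emph{IEEE Symposium on Foundations of Computer Science},
395--404.

\item Li, K. C. (1991). Sliced inverse regression for dimension reduction.
\emph{Journal of the American Statistical Association}, 86, 316--327.

\item Li, R., Zhong, W. and Zhu, L. (2012). Feature screening via distance
correlation learning. \emph{Journal of the American Statistical Association},
107, 1129--1139.

\item Lin, Q., Zhao, Z. and Liu, J. S. (2019). Sparse sliced inverse
regression via Lasso. \emph{Journal of the American Statistical Association},
114, 1726--1739.

\item Massart, P. (1990). The tight constant in the
Dvoretzky--Kiefer--Wolfowitz inequality. \emph{The Annals of Probability},
18, 1269--1283.

\item Meek, C. (1995). Strong completeness and faithfulness in Bayesian
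networks. \emph{Conference on Uncertainty in Artificial Intelligence},
411--418.

\item M\"orters, P. and Preiss, D. (1998). Tangent measure distributions of
fractal measures. \emph{Mathematische Annalen}, 312, 53--93.

\item Tian, Y. and Feng, Y. (2023). RaSE: a variable screening framework via
random subspace ensembles. \emph{Journal of the American Statistical
Association}, 118, 457--468.

\item Wiener, N. (1932). Tauberian theorems. \emph{Annals of Mathematics},
33, 1--100.
\end{description}

\end{document}
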